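# Sharp Error Bounds for Distributed ADMM in Consensus Optimization with Noisy Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed ADMM solves a consensus problem through local minimizations and messages between neighbors, and in practice these messages contain errors. Earlier analyses restrict the errors and the penalty parameter, or give a steady-state error bound that is polynomial in the network condition number $\chi$. For smooth strongly convex objectives, we prove a linear convergence bound that holds for every penalty parameter and every error sequence. Under bounded errors the steady-state error is $O(\sqrt{\ln\chi})$, and on cycles we identify its leading constant. We also determine its order on every connected graph of bounded degree: it is the square root of $\sum_i(1-\lambda_i/\lambda_{i+1})$, where the $\lambda_i$ are the Laplacian eigenvalues. Least-squares examples provide the lower bounds.

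## I. INTRODUCTION

Estimation, learning and control over networks lead to convex programs whose data are spread over many agents. The Alternating Direction Method of Multipliers (ADMM) [1] is a standard way to solve them without collecting the data. The basic example is consensus optimization,

$$\min_{\tilde x\in\mathbb R^n}\ \sum_{i=1}^N f_i(\tilde x),\tag{1}$$

where only agent $i$ knows $f_i$. For smooth strongly convex $f_i$, Shi et al. [2] proved that distributed ADMM converges linearly. Sharper error-free rates for related formulations appear in [3], [4].

Quantization, measurement noise and inexact computation perturb the iteration. Majzoobi and Lahouti [5, Theorem 1] obtain linear convergence when the penalty parameter is small and the error is dominated by the current distance to the solution. Their later work with Shah-Mansouri [6] bounds the steady-state mean squared error under zero-mean i.i.d. errors. Li et al. [7] allow arbitrary errors and obtain convergence to a neighborhood under a condition on the network. Related results cover quantized variants [8], [9] and a relaxed variant with link errors [10]. The steady-state bounds in [6], [7] come from summing a geometric series. They therefore contain the inverse of a contraction margin, which is at least of the order of the network condition number $\chi$. On a cycle, $\chi$ has order $N^2$.

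In this work, we show that ADMM is far less sensitive to errors than these bounds suggest.

- Theorem 1 removes both restrictions of [5, Theorem 1]. For bounded errors it replaces the polynomial dependence on $\chi$ by $\sqrt{\ln\chi}$. Its proof also gives the sharp tolerance for relative errors, and a mean squared bound that is free of $\chi$.
- Theorems 2 and 3 determine the order of the worst-case steady-state error on each graph. It depends on how many scales the Laplacian spectrum occupies, and it can stay bounded as $\chi\to\infty$.
- In the error model of [5], our bounds on cycles have the exact leading constant and the right order in all parameters. They show that [5, Corollary 1] fails on long cycles.

Several tools are borrowed. The energy identity is that of [2], and we add to it a cross term of the kind used in [11]. We do not claim the error-free rate as a contribution. Comparing an iterate with a moving average of its past comes from last-iterate analyses of subgradient methods [12], [13]. Steering a comparison trajectory through its low modes is a device from data assimilation [14]. The lower bounds use the mechanism behind the failure of maximal $L^\infty$ regularity in Hilbert space (Baillon's theorem, see [15]).

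## II. PRELIMINARIES

Let $\mathcal G$ be a connected graph with $N\ge2$ nodes, $E$ links and neighbor sets $\mathcal N_i$. Its extreme degrees are $d_{\min}$ and $d_{\max}$. Each $f_i$ is $m$-strongly convex with an $M$-Lipschitz gradient, and $\kappa=M/m$. Let $f(x)=\sum_if_i(x_i)$, and let $x^*$ stack $N$ copies of the solution of (1).

Let $D$ and $A$ be the degree and adjacency matrices, tensored with $I_n$. For a penalty parameter $c>0$, put

$$Q=c(D+A),\qquad L=c(D-A),\qquad B=L^{1/2},\qquad q=2cd_{\max}.$$

Then $Q,L\succeq0$ and $Q+L=2cD\preceq qI$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$ for $n=1$, and define

$$\chi=\frac q{\lambda_2},\qquad T=\frac qm+\frac M{\lambda_2},\qquad \delta=\frac1{5T},\qquad \omega=\frac{m+q}{m+2cd_{\min}}.\tag{2}$$

Note that $T\ge2\sqrt\chi\ge2$, and that $\omega=1$ on regular graphs. We write $\|v\|_Q^2=v^TQv$ and $\Delta v_k=v_k-v_{k-1}$.

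The nodes transmit $\hat x^k=x^k+e^k$. The errors $e^k$ are arbitrary unless stated otherwise.

**Algorithm 1**

Start from $x^0=\alpha^0=0$. For $k=0,1,\dots$:

1. Node $i$ solves $\nabla f_i(x_i^{k+1})+\alpha_i^k+2c|\mathcal N_i|x_i^{k+1}=c\sum_{j\in\mathcal N_i}(\hat x_i^k+\hat x_j^k)$.
2. Set $\alpha^{k+1}=\alpha^k+Lx^{k+1}$ (Model I), or $\alpha^{k+1}=\alpha^k+L\hat x^{k+1}$ (Model II).

Model I is iteration (8) of [5], and Model II is that of [6], [7]. Our upper bounds hold for any $x^0$ and any $\alpha^0\in\operatorname{range}L$. To treat the models together, define

$$
\begin{aligned}
\text{I:}\quad&y_k=x^k-x^*,&&\Gamma=q/m,&&\epsilon_k=\|Qe^{k-1}\|/\sqrt m;\\
\text{II:}\quad&y_k=\hat x^k-x^*,&&\Gamma=\max\Big\{\frac{m+q}m,\frac{M+q}{\sqrt{mM}}\Big\},&&\epsilon_k=\sqrt m\,\Gamma\|e^k\|.
\end{aligned}\tag{3}
$$

Let $F(y)=f(x^*+y)-f(x^*)-\langle\nabla f(x^*),y\rangle$, with convex conjugate $F^*$. Define $b_k\in\operatorname{range}L$ by $Bb_k=\alpha^k+\nabla f(x^*)$. In both models,

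$$\Delta b_k=By_k,\qquad g_k:=-Bb_k-Q\Delta y_k.\tag{4}$$

By Algorithm 1, $g_k=\nabla F(y_k)-Qe^{k-1}$ in Model I, and $g_k=\nabla F(y_k-e^k)-2cDe^k$ in Model II.

For any $a,a'$ there is a symmetric block diagonal $H$ with $mI\preceq H\preceq MI$ and $\nabla F(a)-\nabla F(a')=H(a-a')$. To obtain it, average the Hessian of a mollification along the segment and pass to a limit. Consequently, for every $\xi$ and $k\ge1$ there is such an $H$ with

$$\|g_k-\nabla F(\xi)-H(y_k-\xi)\|_{H^{-1}}\le\epsilon_k.\tag{5}$$

In Model I this is immediate. In Model II the vector in (5) is $-(H+2cD)e^k$. Here $H$ commutes with $D$, and $(h+q)/\sqrt h$ attains its maximum over $[m,M]$ at an endpoint.

## III. CONVERGENCE ANALYSIS OF NOISY ADMM

Let $V_k=\frac12\|y_k\|_Q^2+\frac12\|b_k\|^2$. In Model I this is the quantity $\|u^k-u^*\|_G^2$ of [2], [5].

**Theorem 1.** Let $\tau=4(q/m+m/q)$ and

$$h_j=\frac{(1+\delta)^{-j}}{\tau+2\min\{j,T\}}.$$

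In both models, for every $c>0$, every error sequence and every $k\ge0$,

$$m\|x^{k+1}-x^*\|^2\le4\epsilon_{k+1}^2+112\,\omega\Big(h_kV_0+\sum_{j=0}^{k-1}h_j\epsilon_{k-j}^2\Big).\tag{6}$$

Thus an error of age $j$ is discounted by a factor of order $1/j$ long before the geometric decay takes effect.

*Proof. Step 1: geometric decay.* From (4),

$$\Delta V_k=-\langle y_k,g_k\rangle-\tfrac12\|\Delta y_k\|_Q^2-\tfrac12\|By_k\|^2.\tag{7}$$

Take $\xi=0$ in (5) and put $Y=\|y_k\|_H$. Then $\langle y_k,g_k\rangle\ge Y^2-\epsilon_kY$ and $\|g_k\|\le\sqrt M(Y+\epsilon_k)$.

Let $C_k=\langle B^+b_k,Qy_k\rangle$, where $B^+$ is the pseudoinverse. Then $|C_k|\le\sqrt\chi\,V_k\le TV_k/2$. By (4) and Young's inequality,

$$
\begin{aligned}
\Delta C_k&=-\|b_k\|^2-\langle B^+b_k,g_k\rangle+\langle B^+By_k,Q(y_k-\Delta y_k)\rangle\\
&\le-\tfrac12\|b_k\|^2+\tfrac M{\lambda_2}(Y^2+\epsilon_k^2)+\tfrac32q\|y_k\|^2+\tfrac12\|\Delta y_k\|_Q^2.
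\end{aligned}
$$

For $0<\mu\le1$, the function $U_k=V_k+\mu C_k$ therefore satisfies

$$\Delta U_k+\mu V_k\le-Y^2+\epsilon_kY+\mu\Big[\Big(\frac{2q}m+\frac M{\lambda_2}\Big)Y^2+\frac M{\lambda_2}\epsilon_k^2\Big].\tag{8}$$

Choose $\mu=1/(4T)$. The right side is at most $-\frac12Y^2+\epsilon_kY+\frac14\epsilon_k^2\le\frac34\epsilon_k^2$, and $\frac78V_k\le U_k\le\frac98V_k$. Hence $(1+\delta)U_k\le U_{k-1}+\frac34\epsilon_k^2$, and

$$V_k\le\frac97\Big[(1+\delta)^{-k}V_0+\sum_{i=1}^k(1+\delta)^{i-k}\epsilon_i^2\Big].\tag{9}$$

*Step 2: comparison with a moving average.* Fix $0\le k_0\le K$, $s\in(0,\frac12]$ and $\tau_K\ge\max\{2,q/(s^2m)\}$. Put $\tau_k=\tau_K+2(K-k)$. Starting from $\bar y_{k_0}=\bar b_{k_0}=0$, define

$$\bar y_k=\frac{\tau_k\bar y_{k-1}+y_k}{\tau_k+1},\qquad\bar b_k=\frac{\tau_k\bar b_{k-1}+b_k}{\tau_k+1}.$$

For $k_0\le k\le K$, let $\rho_k=(y_k-\bar y_k)/\tau_k$ and $\pi_k=(b_k-\bar b_k)/\tau_k$. For $k>k_0$ we have $\rho_k=\Delta\bar y_k$, $\pi_k=\Delta\bar b_k$ and

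$$\Delta y_k=(\tau_k+1)\rho_k-\tau_{k-1}\rho_{k-1},\qquad By_k=(\tau_k+1)\pi_k-\tau_{k-1}\pi_{k-1}.\tag{10}$$

Set $\bar g=-B\bar b_K-Q\rho_K$ and $Z^2=\|y_K+\rho_K\|_Q^2+\|b_K-\bar b_K\|^2$. We claim that

$$(1-s)F^*(\bar g)+\frac{Z^2}{2(\tau_K+1)}\le\frac{2V_{k_0}}{\tau_{k_0}}+\frac1{4(1-s)^2}\sum_{k=k_0+1}^K\frac{\epsilon_k^2}{\tau_k}.\tag{11}$$

Let $\Phi=F-\frac{sm}2\|\cdot\|^2$, so that $0\le\Phi^*(p)\le\|p\|^2/m$. Put $p_k=-sm\bar y_k-B\bar b_k-Q\rho_k$ and $\xi_k=\nabla\Phi^*(p_k)$. Since $\tau_{k-1}=\tau_k+2$, (10) gives

$$\tau_k\Delta p_k=g_k-\nabla F(\xi_k)-sm(y_k-\xi_k)-2Q\rho_{k-1}.$$

Take the inner product with $y_k-\xi_k$, apply (5) at $\xi_k$, and minimize over $\|y_k-\xi_k\|_H$. This yields

$$\tau_k\langle y_k-\xi_k,\Delta p_k\rangle\ge-\frac{(\epsilon_k+2\|Q\rho_{k-1}\|/\sqrt m)^2}{4(1-s)}\ge-\frac{\epsilon_k^2}{4(1-s)^2}-\tau_k\|\rho_{k-1}\|_Q^2.$$

The last step uses $(a+b)^2\le a^2/(1-s)+b^2/s$ and $\tau_k\ge2q/(sm)$. By convexity, $\Phi^*(p_k)-\Phi^*(p_{k-1})\le\langle\xi_k,\Delta p_k\rangle$. Therefore

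$$\Phi^*(p_k)-\Phi^*(p_{k-1})-\langle y_k,\Delta p_k\rangle\le\frac{\epsilon_k^2}{4(1-s)^2\tau_k}+\|\rho_{k-1}\|_Q^2.\tag{12}$$

Now $-\langle y_k,\Delta p_k\rangle=sm\langle y_k,\rho_k\rangle+\langle By_k,\pi_k\rangle+\langle y_k,Q\Delta\rho_k\rangle$. We bound these terms using $y_k=\bar y_k+\tau_k\rho_k$, (10), Young's inequality and $sm\tau_k\ge q$:

$$
\begin{aligned}
sm\langle y_k,\rho_k\rangle&\ge\Delta\big(\tfrac{sm}2\|\bar y_k\|^2\big)+\|\rho_k\|_Q^2,\\
\langle By_k,\pi_k\rangle&\ge\Delta\big(\tfrac{\tau_k}2\|\pi_k\|^2\big),\\
\langle y_k,Q\Delta\rho_k\rangle&=\Delta\langle y_k,Q\rho_k\rangle-\langle\Delta y_k,Q\rho_{k-1}\rangle
\ge\Delta\big(\langle y_k,Q\rho_k\rangle-\tfrac{\tau_k+1}2\|\rho_k\|_Q^2\big).
\end{aligned}
$$

Thus (12) implies $\Delta W_k\le\epsilon_k^2/(4(1-s)^2\tau_k)$, where

$$W_k=\Phi^*(p_k)+\frac{sm}2\|\bar y_k\|^2+\langle\bar y_k,Q\rho_k\rangle+\frac{\tau_k+1}2\|\rho_k\|_Q^2+\frac{\tau_k}2\|\pi_k\|^2.$$

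At $k_0$ we have $\Phi^*(p_{k_0})\le\frac14\tau_{k_0}\|\rho_{k_0}\|_Q^2$. Hence $W_{k_0}\le\tau_{k_0}(\|\rho_{k_0}\|_Q^2+\|\pi_{k_0}\|^2)=2V_{k_0}/\tau_{k_0}$.

At $K$, the third and fourth terms of $W_K$ add up to

$$\frac{\|y_K+\rho_K\|_Q^2-\|\bar y_K\|_Q^2}{2(\tau_K+1)}\ge\frac{\|y_K+\rho_K\|_Q^2}{2(\tau_K+1)}-\frac{s^2m}2\|\bar y_K\|^2.$$

Also $\bar g=p_K+sm\bar y_K$, so $F^*(\bar g)\le\Phi^*(p_K)+\frac{sm}2\|\bar y_K\|^2$. Hence $W_K$ is at least the left side of (11), which proves the claim.

*Step 3: the last iterate.* Take $s=\frac12$ and $\tau_K=\tau$, and write $y=y_{K+1}$. By (4),

$$g_{K+1}-\bar g+2cDy=Q(y_K+\rho_K)-B(b_K-\bar b_K).\tag{13}$$

Apply (5) at $\xi=y/2$, then strong convexity, then the Fenchel inequality:

$$
\begin{aligned}
\langle y,g_{K+1}\rangle&\ge\langle y,\nabla F(y/2)\rangle+\tfrac m4\|y\|^2-\epsilon_{K+1}^2\\
&\ge2F(y/2)+\tfrac m2\|y\|^2-\epsilon_{K+1}^2\\
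&\ge\langle y,\bar g\rangle-2F^*(\bar g)+\tfrac m2\|y\|^2-\epsilon_{K+1}^2.
\end{aligned}
$$

Let $\Omega=mI+2cD$, so that $Q+L\preceq\frac q{m+q}\Omega$. The inner product of (13) with $y$ gives

$$\tfrac12\|y\|_\Omega^2\le\epsilon_{K+1}^2+2F^*(\bar g)+\sqrt{q/(m+q)}\,\|y\|_\Omega Z.$$

Hence $\|y\|_\Omega^2\le4\epsilon_{K+1}^2+8F^*(\bar g)+\frac{4q}{m+q}Z^2$. Since $\tau+1\le4(m+q)^2/(mq)$, (11) with $k_0=K-t$ gives

$$m\|y\|^2\le4\epsilon_{K+1}^2+32\,\omega\Big(\frac{2V_{K-t}}{\tau+2t}+\sum_{j=0}^{t-1}\frac{\epsilon_{K-j}^2}{\tau+2j}\Big).$$

Choose $t=\min\{K,\lceil T\rceil\}$, so that $(1+\delta)^t\le e^{0.3}<1.35$. Then $1/(\tau+2j)\le1.35h_j$ for $j<t$, and $(1+\delta)^{t-j}/(\tau+2t)\le1.35h_j$ for $t\le j\le K$. Insert (9) and use $32\cdot\frac{18}7\cdot1.35<112$. This proves (6) with $y_{k+1}$ on the left.

In Model I we are done. In Model II, $x^{k+1}$ is determined before $e^{k+1}$ enters, so we may apply the bound with $e^{k+1}$ replaced by zero. □

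**Corollary 1.** Let $\Lambda=\ln\big(e+\kappa\chi m^2/(m+q)^2\big)$. If $\|e^k\|\le\sigma$ for all $k$, then

$$\limsup_{k\to\infty}\|x^k-x^*\|\le19\,\Gamma\sigma\sqrt{\omega\Lambda}.$$

*Proof.* We have $\epsilon_k^2\le m\Gamma^2\sigma^2$ and $2T/\tau\le\frac12+\kappa\chi m^2/(m+q)^2$. Hence

$$\sum_jh_j\le\frac1\tau+\frac12\ln\Big(1+\frac{2T}\tau\Big)+\frac1{2T\delta}\le\frac{25}8\Lambda.$$

Finally, $4+112\cdot\frac{25}8<19^2$. □

As in [5], write $Q=\frac c2M_+M_+^T$ and $e_z^k=\frac12M_+^Te^k$, where $M_+$ is the unoriented incidence matrix of the arcs.

**Corollary 2.** In Model I, suppose that $\|e_z^k\|\le\eta\|x^{k+1}-x^*\|$ for all $k$, and let $\vartheta=\eta c\,\sigma_{\max}(M_+)/m$. If $\vartheta<1$, then

$$(1-\vartheta)m\|x^{k+1}-x^*\|^2\le V_k\le\tfrac53\big(1+2(1-\vartheta)\delta\big)^{-k}V_0.$$

On every regular graph, convergence can fail when $\vartheta=1$.

*Proof.* In Step 1 we now have $\epsilon_k\le\vartheta Y$, so (7) gives the first inequality. For $\mu=(1-\vartheta)/(2T)$, the right side of (8) is nonpositive and $\frac34V_k\le U_k\le\frac54V_k$. This gives the second.

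On a regular graph, take $f_i=\frac m2\|\cdot-a\|^2$ with $a\ne0$, and $e^k=-mx^*/q$. Then $x^k=\alpha^k=0$ for all $k$, and the hypothesis holds with $\vartheta=1$. □

**Corollary 3.** In Model II, let the $e^k$ be i.i.d. with zero mean and with entries of variance $\sigma^2$. Then

$$\lim_{k\to\infty}\mathbb E\|x^k-x^*\|^2\le2cnE\sigma^2/m.$$

*Proof.* Apply (7) with $e^k$ replaced by zero. Restoring $e^k$ adds $\frac12\mathbb E\|e^k\|_{Q+L}^2$ to $\mathbb EV_k$. Hence

$$\mathbb EV_k\le\mathbb EV_{k-1}-m\,\mathbb E\|x^k-x^*\|^2+2cnE\sigma^2,$$

which gives the asserted bound for the upper limit of the Cesàro means.

It remains to show that the limit exists. The difference of two runs with the same errors satisfies (4) with $g_k=Hy_k$, so it decays geometrically by Step 1. Start the second run from an independent copy of the state at time 1. This shows that $(\mathbb E\|x^k-x^*\|^2)^{1/2}$ has summable increments. □

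**Remark 1.** The hypotheses of [5, Theorem 1] are $\eta=1$ and $c\,\sigma_{\max}^2(M_+)\le2m$. For $N\ge3$ we have $\sigma_{\max}^2(M_+)\ge6$, so they imply $\vartheta\le2/\sqrt6$. The inverse rate constant in [5] is at least $q/(4m)+\kappa M/\lambda_2$, whereas Corollary 2 gives $O(q/m+M/\lambda_2)$.

The bound in [6, Theorem 2] is that of Corollary 3 multiplied by $m(4+3\delta')/(\delta'(m+2cd_{\min}))$. Here $\delta'$ is the rate constant of [2], and $1/\delta'\ge\max\{cd_{\min}/m,\chi/2\}$. This factor is at least $\max\{2,2m\chi/(m+q)\}$.

We next refine Corollary 1. Let $\mathcal E(\mathcal G)$ be the supremum of $\limsup_k\|x^k-x^*\|$ over all $n$, all admissible $f_i$, and all errors with $\|e^k\|\le1$. By rescaling, errors bounded by $\sigma$ give $\sigma\mathcal E(\mathcal G)$. Define

$$J(\mathcal G)=\sum_{i=1}^{N-1}\Big(1-\frac{\lambda_i}{\lambda_{i+1}}\Big),\qquad\text{so that}\quad1\le J(\mathcal G)\le1+\ln\chi.$$

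**Theorem 2.** Fix $m,M,c$ and $d_{\max}$. In both models, uniformly over connected graphs:

(a) $\mathcal E(\mathcal G)=O\big(\sqrt{J(\mathcal G)}\big)$;

(b) $\mathcal E(\mathcal G)\le(\frac12+o(1))\,\Gamma\sqrt{\ln\chi}$ as $\chi\to\infty$.

*Proof.* Implied constants depend only on the fixed parameters, and all times are taken sufficiently large. Let $S=1+\limsup_k\|y_k\|^2$. Corollary 1 gives $S=O(1+\ln\chi)$. By (5) and (9), $g_k=\nabla F(y_k)+O(1)$ and $V_k=O(T)$.

*Slow variation.* The differences $(\Delta y_k,\Delta b_k,\Delta g_k)$ also satisfy (4). Put $R_k=\frac12\|\Delta y_k\|_Q^2+\frac12\langle y_k,Ly_k\rangle$. Then (7) and (4) give

$$\Delta R_k\le-\tfrac m2\|\Delta y_k\|^2+O(1),\qquad\|Ly_k\|=O(1+\|\Delta y_k\|+\|\Delta y_{k-1}\|).\tag{14}$$

Since $R_k=O(S)$, the sum of $\|\Delta y_i\|^2$ over the $\lceil S^{2/3}\rceil+1$ indices preceding $k$ is $O(S)$. One of these indices therefore has $\|\Delta y_i\|+\|\Delta y_{i-1}\|=O(S^{1/6})$, and hence $R_i=O(S^{2/3})$. Summing (14) from $i$ onward shows that, for all $j\ge0$,

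$$\sum_{l=k}^{k+j}\big(\|\Delta y_l\|^2+\|Ly_l\|^2\big)=O(S^{2/3}+j).\tag{15}$$

*Part (a).* Interpolate $b_k$ linearly to obtain $b(t)$, and let $\Psi(b)=F^*(-Bb)$. For $k-1<t<k$, put $v(t)=y_k-\nabla F^*(-Bb(t))$. By (4), $\|v(t)\|=O(1+\|\Delta y_k\|+\|Ly_k\|)$. Hence, on every late interval $\mathcal I$,

$$\dot b=-\nabla\Psi(b)+Bv,\qquad\int_{\mathcal I}\|v\|^2=O(|\mathcal I|+S^{2/3}).\tag{16}$$

Fix a large $K$ and write $\theta=\theta(t)=K+1-t$. Let $P(t)$ project onto the eigenvectors of $L$ with eigenvalue at most $4M/\theta$, and let $\lambda_-(\theta)$ be the largest such eigenvalue. Define $t_0$ by $\theta(t_0)=4T$. On $[t_0,K]$, solve

$$\dot p=-\nabla\Psi(p)+u,\qquad u=\frac2\theta Pr,\qquad r=b-p,\qquad p(t_0)=0.$$

Then $r\in\operatorname{range}L$ and $\dot r=Bz-u$, where $z=v+\nabla F^*(-Bb)-\nabla F^*(-Bp)$. The map $\nabla F^*$ is $1/M$-strongly monotone and $1/m$-Lipschitz. Therefore $\|z\|\le\|v\|+\|Br\|/m$, and

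$$\frac d{dt}\|r\|^2\le M\|v\|^2-\frac{\|Br\|^2}M-\frac4\theta\|Pr\|^2\le M\|v\|^2-\frac{\|Br\|^2}{2M}-\frac2\theta\|r\|^2.$$

Multiply by $\theta^{-2}$ and integrate. Using $\|r(t_0)\|^2=O(T)$, and (16) on dyadic ranges of $\theta$, we get

$$\frac{\|r(t)\|^2}{\theta(t)^2}+\int_{t_0}^t\frac{\|z\|^2}{\theta^2}=O\Big(\frac1{\theta(t)}+\frac{S^{2/3}}{\theta(t)^2}\Big).\tag{17}$$

We now bound $u(t)$. If $\lambda_-=0$, then $u(t)=0$. Otherwise $P$ has been constant since the time $t'\ge t_0$ at which $\theta(t')=4M/\lambda_-$. Hence

$$\frac{Pr(t)}{\theta(t)^2}=\frac{Pr(t')}{\theta(t')^2}+\int_{t'}^t\frac{PBz}{\theta^2}.$$

Since $\|PB\|^2=\lambda_-\le4M/\theta$, the Cauchy–Schwarz inequality and (17) give

$$\|u(t)\|^2\le\frac{8\|r(t')\|^2}{\theta(t')^2}+8\theta(t)\lambda_-\int_{t'}^t\frac{\|z\|^2}{\theta^2}=O\Big(\lambda_-+\frac{S^{2/3}}{\theta(t)^2}\Big).$$

Direct integration gives $\int_0^\infty\lambda_-(\theta)\,d\theta=4MJ(\mathcal G)$. Also $\frac d{dt}\Psi(p)\le\frac14\|u\|^2$ and $\Psi(0)=0$. Thus

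$$\|Bp(K)\|^2\le2M\Psi(p(K))=O(J+S^{2/3}).$$

By (15) and (17), $\|\Delta y_K\|^2+\|Br(K)\|^2=O(S^{2/3})$. Since $m\|y_K\|\le\|Bb_K\|+O(1+\|\Delta y_K\|)$, we conclude that $S=O(J+S^{2/3})$. Hence $S=O(J)$.

*Part (b).* Write $\ell=\ln\chi$ and fix $s\in(0,\frac12]$. Use Step 2 with $\tau_K=\max\{2,q/(s^2m)\}$ and $k_0=K-\lceil T\rceil$. Since $\ln T=\ell+O(1)$, (11) gives

$$F^*(\bar g)\le\frac{m\Gamma^2\ell}{8(1-s)^3}+O(1).$$

The vectors $y_k$, $Bb_k$ and their averages are $O(\sqrt\ell)$. By (15), $y_k$ and $Bb_k$ change by $O(\ell^{1/3})$ per step. Let $j=\lceil\ell^{1/12}\rceil$. Then $\bar y_K$ is a convex combination of $y_K,\dots,y_{K-j+1}$ and $\bar y_{K-j}$. The last of these has weight

$$\prod_{i=0}^{j-1}\frac{\tau_K+2i}{\tau_K+2i+1}=o(1).$$

Hence $y_K-\bar y_K=o(\sqrt\ell)$, and likewise $B(b_K-\bar b_K)=o(\sqrt\ell)$. It follows that $\bar g=\nabla F(y_K)+o(\sqrt\ell)$, and so

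$$F^*(\bar g)\ge\langle\bar g,y_K\rangle-F(y_K)\ge\tfrac m2\|y_K\|^2-o(\ell).$$

Compare the two bounds, use $\|x^K-x^*\|\le\|y_K\|+1$, and let $s\to0$ after $\chi\to\infty$. □

## IV. WORST-CASE EXAMPLES

In this section, we apply Algorithm 1 to least-squares objectives and construct errors that match the upper bounds. Let $\Gamma_0=q/m$ in Model I and $\Gamma_0=(m+q)/m$ in Model II. Then $\Gamma_0=\Gamma$, except in Model II with $q<\sqrt{mM}$. Let $\mathcal C_N$ be the cycle on $N\ge3$ nodes.

**Theorem 3.** In both models:

(a) Every connected graph has $\mathcal E(\mathcal G)\ge c_1\sqrt{J(\mathcal G)}$, where $c_1>0$ depends only on $m,M,c,d_{\max}$.

(b) For all $N,m,M,c$, we have $\mathcal E(\mathcal C_N)\ge c_2\Gamma_0\sqrt\Lambda$, where $c_2>0$ is absolute.

(c) For fixed $m,M,c$, we have $\mathcal E(\mathcal C_N)\ge(\frac12-o(1))\max\{\Gamma_0,\Gamma/2\}\sqrt{\ln\chi}$ as $N\to\infty$.

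*Proof.* Take $f(x)=\frac12x^THx$ with $H$ block diagonal. Algorithm 1 becomes

$$Hy_k+\alpha^k+Q\Delta y_k=w_k,\qquad\Delta\alpha^k=Ly_k,\tag{18}$$

where $w_k=Qe^{k-1}$ in Model I and $w_k=(H+2cD)e^k$ in Model II.

It suffices to construct a bounded solution on $k\le0$ with $\alpha^k\in\operatorname{range}L$ and $\|e^k\|\le\sigma$. Indeed, we can feed Algorithm 1 longer and longer final segments of this error sequence, one after another. By linearity and Theorem 1, the values of $y$ at the ends of the segments tend to $y_0$. Hence $\mathcal E\ge\|y_0\|/\sigma$ in Model I, and $\mathcal E\ge\|y_0\|/\sigma-1$ in Model II.

We also record two stationary examples with $H=mI$. A constant error that is equal at all nodes gives $\mathcal E\ge2cd_{\min}/m$. In Model II on a cycle, a constant error with zero sum gives $x^k\to-e$, so $\mathcal E\ge1$. In particular, $\mathcal E(\mathcal C_N)\ge\Gamma_0/2$.

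*One mode.* Take unit vectors $o,v$ with $Lo=0$ and $Lv=\ell v$, where $\ell>0$. Take $\psi\in(0,\pi/2]$ with $\cot^2\psi\le\kappa$, and put

$$a=o\cos\psi+v\sin\psi,\qquad a'=v\cos\psi-o\sin\psi.$$

We call this a mode if $Ha=ma$ and, when $\psi<\pi/2$, $Ha'=Ma'$. Its rate is

$$\gamma=\ell\langle v,H^{-1}v\rangle=\ell\Big(\frac{\sin^2\psi}m+\frac{\cos^2\psi}M\Big).$$

If $H=mI$ and $n=1$, each positive eigenvalue gives a *plain* mode, with $\psi=\pi/2$ and $\gamma=\ell/m$.

On a cycle the positive eigenvalues are $\ell_j=q\sin^2(\pi j/N)$ for $1\le j\le N/2$, and every allowed angle can be realized in $\mathbb R^3$. Take

$$o_i=(1,0,0)/\sqrt N,\qquad v_i=\big(0,\cos\tfrac{2\pi ij}N,\sin\tfrac{2\pi ij}N\big)/\sqrt N,$$

and let $H_i$ equal $m$ along $a_i$ and $M$ on its orthogonal complement. Different such modes use disjoint coordinates.

Drive the mode along $u=a$, or along $u=a'$ when $\cot^2\psi=\kappa$. Put $\beta=\sin\psi\,\langle v,H^{-1}u\rangle/\langle v,H^{-1}v\rangle$. For $u=a$ we have $\beta\in[\frac12,1]$, with $\beta=1$ for a plain mode. For $u=a'$ we have $\beta=1/(2\sqrt\kappa)$. With $\varphi(x)=xe^{-x}$, define for $k\le0$

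$$p_k=\varphi(-\gamma k),\qquad z_k=\beta\gamma\sum_{t\ge0}\frac{p_{k-t}}{(1+\gamma)^{t+1}},\qquad\alpha^k=\frac{z_kv}{\sin\psi},\qquad y_k=H^{-1}(p_ku-\alpha^k).$$

Then $\Delta z_k=\gamma(\beta p_k-z_k)$, which is the equation $\Delta\alpha^k=Ly_k$. So (18) holds with $w_k=p_ku+Q\Delta y_k$.

Both $p_k$ and $z_k$ lie in $[0,1/e]$. Also $|\Delta p_k|\le\gamma$ and $\|H^{-1}v\|/\sin\psi\le2/m$. Hence $\|\Delta y_k\|\le2\gamma/m$. With $r=e^{-\gamma}/(1+\gamma)\ge e^{-2\gamma}$,

$$m\|y_0\|\ge m|\langle a,y_0\rangle|=z_0=\frac{\beta\gamma^2r}{(1+\gamma)(1-r)^2}\ge\frac\beta4e^{-3\gamma}.$$

*Superposition.* Add $\nu$ such solutions lying in orthogonal subspaces. Suppose their rates are at most $\bar\gamma$ and have logarithms at least $\eta$ apart. The function $t\mapsto\varphi(e^t)^2$ is unimodal, with integral $\frac14$ and maximum $e^{-2}$. Its sum over an $\eta$-separated set is therefore at most $\frac1{4\eta}+2e^{-2}$. The combined solution satisfies

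$$\|y_0\|\ge\frac{\beta_{\min}e^{-3\bar\gamma}}{4m}\sqrt\nu,\qquad\Big\|\sum_{\text{modes}}p_ku\Big\|^2\le\frac1{4\eta}+1,\qquad\|Q\Delta y_k\|\le\frac{2q\bar\gamma}{m\sqrt{1-e^{-2\eta}}}.\tag{19}$$

*Part (a).* The terms of $J$ whose $\lambda_i$ lies in a given interval $[2^l,2^{l+1})$ add up to at most $1+\ln2$. So at least $(J-1)/2$ such intervals are occupied. Choose a plain mode from every second occupied interval. Then (19) holds with $\nu\ge(J-1)/4$, $\eta=\ln2$ and $\bar\gamma=q/m$, and $w_k=O(1)$.

In Model II, take $e^k=(mI+2cD)^{-1}w_k$. In Model I, $Q$ may be singular, so we modify the solution. Let $\zeta_k$ be the bounded solution of $(mI+2cD)\zeta_k=m\zeta_{k-1}-w_k$. It satisfies $\|\zeta_k\|\le\sup_i\|w_i\|/(2c)$. The pair $(y_k+\Delta\zeta_k,\alpha^k+L\zeta_k)$ solves (18) with right side $Q(\Delta^2\zeta_k-\zeta_k)$, which corresponds to errors of size $O(1)$.

In both models, $\mathcal E$ is thus at least a positive multiple of $\sqrt{J-1}$, minus $O(1)$. Together with $\mathcal E\ge2c/m$, this proves (a).

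*Part (b).* Let $\bar\gamma=mq/(2(m+q)^2)$ and $u=a$. Modes with $\ell=\lambda_2$ realize every rate in $[2\lambda_2/(m+M),\lambda_2/m]$. The rates $\ell_j/m$ have consecutive ratios at most 4 and reach at least $3q/(4m)$. So every interval $[x,4x]$ with $2\lambda_2/M\le x\le\bar\gamma/4$ contains a rate.

Choose one for each $x=8^{-j}\bar\gamma/4$ in this range. Then $\eta=\ln2$ is admissible, and $\nu\ge\log_8(\bar\gamma M/(8\lambda_2))$. Hence $\Lambda=O(1+\nu)$ with an absolute constant. By (19), $\|w_k\|\le3$ and $\|y_0\|\ge\sqrt\nu/(12m)$.

All chosen modes have $\ell\le3q/4$, so $Q=qI-L$ is at least $q/4$ on their invariant subspaces. The required errors therefore have norm at most $12/q$ in Model I and $3/(m+q)$ in Model II. Together with the stationary examples, this proves (b).

*Part (c).* Fix small $\eta$ and $\bar\gamma$. Since $\ell_{j+1}/\ell_j\le(1+1/j)^2$, greedy selection gives $\nu=(1-o(1))(\ln\chi)/\eta$ plain modes with $\eta$-separated logarithmic rates and rates at most $\bar\gamma$. The errors have norm at most $\sup_k\|w_k\|/(q-m\bar\gamma)$ in Model I, and $\sup_k\|w_k\|/(m+q)$ in Model II. In (19), let $N\to\infty$, then $\bar\gamma\to0$, then $\eta\to0$. This gives the constant $\Gamma_0/2$.

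In Model II, repeat the construction with $\cot^2\psi=\kappa$ and $u=a'$. The rates are now $2\ell_j/(m+M)$, and the main part of $w_k$ is divided by $M+q$. The constant becomes $(M+q)/(4\sqrt{mM})$. The two constants together give (c). □

**Remark 2.** Theorems 2 and 3 give

$$\mathcal E(\mathcal G)=\Theta\big(\sqrt{J(\mathcal G)}\big)$$

on every connected graph, with constants depending only on $m,M,c,d_{\max}$. A bottleneck alone therefore does not amplify errors. Two bounded-degree expanders of equal size joined by one link have $\chi$ of order at least $N$. However, $\lambda_N/\lambda_3$ is bounded, so $J$ and $\mathcal E$ are bounded as well.

**Remark 3.** On a cycle, $q=4c$ and $\ln\chi=2\ln N+O(1)$. In the model of [5] we obtain, for every $c>0$,

$$\mathcal E(\mathcal C_N)=(1+o(1))\,\frac{2c}m\sqrt{2\ln N}.$$

Corollary 1 of [5] asserts a limiting error of at most $d_{\max}\sigma$ when $\|e^k\|=\sigma$ for all $k$. This fails on long cycles, because an extra decoupled coordinate pads our errors to constant norm. It also fails almost surely for i.i.d. errors that are uniform on the sphere, since these approximate every finite error pattern infinitely often.

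## V. CONCLUSIONS

We analyzed distributed ADMM with no restriction on the penalty parameter or the errors. The iterates approach a neighborhood of the solution at a linear rate. Under bounded errors, the worst-case radius has order $\sqrt{J(\mathcal G)}\le\sqrt{1+\ln\chi}$ on every bounded-degree network. On cycles, we obtained the exact leading constant and the order in all parameters for Model I, and for Model II with $q\ge\sqrt{mM}$. For Model II with smaller $q$, the leading constant is determined only up to a factor of two. Closing this gap, and deciding whether the factor $\omega$ in Theorem 1 is needed, remain open.
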